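\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\OPT}{\operatorname{OPT}^{\mathrm{BIC}}}

\title{An Equal-Area Proof of Revenue Guarantee Equivalence between Dominant-Strategy and Bayesian Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces $n\ge2$ bidders with i.i.d.\ private values in $[0,1]$ and knows only the expected highest value. Bachrach, Chen, Talgam-Cohen, Yang, and Zhang (2026) prove that a second-price auction with a particular random reserve guarantees the worst-case optimal Bayesian revenue. We give a short, self-contained proof of their theorem. Expected surplus is the weighted area above the graph of the value distribution, and expected revenue is the integral of a fixed function over the same region. For the equal-revenue distribution, this region is exactly where the function is smallest. The argument also covers a seller who knows in addition that the expected second-highest value has a given low level. (JEL D44, D82.)
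\end{abstract}

\section{Introduction}

When bidders' values are independent draws from a known distribution, a seller loses no revenue by insisting on dominant-strategy incentive compatibility (DIC) rather than Bayesian incentive compatibility (BIC) \citep{myerson}. \citet{bctyz}, henceforth BCTYZ, obtain a worst-case version of this conclusion. In their main theorem, values are i.i.d.\ on $[0,1]$ and the seller knows only the expected highest value. An explicit second-price auction with a random reserve (SPA-RR) then guarantees as much as the best Bayesian mechanism earns under the least favorable distribution, which is an equal-revenue distribution.

The difficult part is the guarantee. Both revenue and the seller's statistic are nonlinear in the value distribution $F$. BCTYZ form a Lagrangian whose integrand is a polynomial of degree $n$ in $F(x)$, obtain the reserve distribution from its first-order condition, and verify that the stationary point is a global minimum. Separate estimates show that the reserve distribution is a cumulative distribution function (CDF).

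We prove the same theorem (Theorem~\ref{t1}) by comparing two regions of equal area. Represent $F$ by the part of the unit square above its graph. For a fixed weighting of the square, expected surplus is the area of this region, and the revenue of the auction is the integral over it of a function $m$ that does not depend on $F$. Nature therefore chooses a region of given area to minimize the integral of $m$. She can do no better than to take the points where $m$ is smallest. One application of the product rule shows that these are the points above the equal-revenue CDF.

The two remaining steps are also brief. The reserve distribution turns out to be an affine transformation of the first-price equilibrium bid under the equal-revenue distribution. It is thus a truncated mean, so its monotonicity needs no estimate. The Bayesian upper bound comes from integrating an exact derivative, which handles the atom at the top value directly.

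Section~\ref{s:model} sets out the model. Section~\ref{s:main} contains the whole proof of the main theorem. Section~\ref{s:joint} applies the same argument to the other result of BCTYZ with a long proof, their Theorem~3(ii), where the expected second-highest value is also known and is low. The appendix is used only in that section. We do not revisit their results on correlated values. We close this section with the related literature.

The theorems, mechanisms, and worst-case distributions below are those of BCTYZ; our contribution is the proof. Their paper grew out of work that includes \citet{bt} and \citet{zhang}, where the seller knows the mean. \citet{suzdaltsev} studies deterministic reserves with that information. Closest to the lower bound are \citet{abb22,abb23}, who minimize the worst case of $\lambda$ times surplus minus revenue, first for $\lambda=1$ and then for $\lambda\in(0,1]$. The reserve distribution \eqref{e:H} already appears in Theorem~1 of the second paper, paired with an equal-revenue worst case. Like BCTYZ, they construct the saddle point from first-order conditions. \citet{anunrojwong} extends their result to every $\lambda>0$ and to several units. We use none of these results.

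Our tools are classical. Working with quantiles in auctions goes back at least to \citet{br}. That a sublevel set minimizes an integral among sets of given measure is the idea behind the lemma of \citet{np}, and is also called the bathtub principle \citep[Theorem~1.14]{ll}. The upper bound specializes the envelope argument of \citet{myerson}. We prove each in the form needed.

\section{Model}\label{s:model}

\subsection{Auction Environment and Information}

One good is offered to $n\ge2$ risk-neutral bidders. Their private values are independent draws from an arbitrary distribution on $[0,1]$, which we identify with its right-continuous CDF $F$. Write $v_{(1)}\ge v_{(2)}$ for the two highest values. The seller knows only that $F$ lies in a set $\mathcal F$ of feasible distributions. For $\mu\in(0,1)$, we consider
\[
\mathcal F_1(\mu)=\{F:\E_F[v_{(1)}]=\mu\}
\quad\text{and}\quad
\mathcal F_{1,2}(\mu,\eta)=\{F\in\mathcal F_1(\mu):\E_F[v_{(2)}]=\eta\}.
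\]

\subsection{Robust DIC--BIC Equivalence}

A direct mechanism $M$ maps reports to payments and to winning probabilities that sum to at most one. Its expected revenue under truthful reporting is $\Rev(M,F)$. Let $\mathcal D$ consist of the mechanisms in which truth-telling is a dominant strategy and gives nonnegative ex-post payoffs. Let $\mathcal B(F)$ consist of those in which it is a Bayes--Nash equilibrium under $F$ and gives nonnegative interim payoffs. Put $\OPT(F)=\sup_{M\in\mathcal B(F)}\Rev(M,F)$ and
\[
\underline R^{\mathrm{DIC}}(\mathcal F)=\sup_{M\in\mathcal D}\inf_{F\in\mathcal F}\Rev(M,F),
\qquad
\overline R^{\mathrm{BIC}}(\mathcal F)=\inf_{F\in\mathcal F}\OPT(F).
\]
Because $\mathcal D\subseteq\mathcal B(F)$ for every $F$, any $D\in\mathcal D$ and $F^*\in\mathcal F$ satisfy
\begin{equation}\label{e:chain}
\inf_{F\in\mathcal F}\Rev(D,F)\le\underline R^{\mathrm{DIC}}(\mathcal F)
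\le\overline R^{\mathrm{BIC}}(\mathcal F)\le\OPT(F^*).
\end{equation}
\emph{Robust DIC--BIC equivalence} is equality of the two middle terms. When all four terms are equal, $D$ is \emph{robustly optimal} and $F^*$ is \emph{worst-case}.

An SPA-RR draws a reserve $r\in[0,1]$ from a CDF $H$, independently of the bids. If $v_{(1)}\ge r$, a highest bidder, chosen uniformly, buys the good at the price $\max\{r,v_{(2)}\}$. Otherwise there is no sale. Every SPA-RR belongs to $\mathcal D$.

\section{Knowing the Expected Highest Value}\label{s:main}

\subsection{Statement of the Result}

For $a\in(0,1)$, the equal-revenue distribution $F_a$ has density $a/x^2$ on $(a,1)$ and an atom of size $a$ at $1$. Thus $F_a=0$ on $[0,a]$ and $F_a(x)=1-a/x$ on $(a,1)$. Its expected highest value, $\int_0^1(1-F_a^n)\,dx$, rises continuously and strictly from $0$ to $1$ with $a$. Fix the unique $a$ at which it equals $\mu$.

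Let $D_a$ be the SPA-RR whose reserve distribution vanishes on $[0,a]$ and satisfies
\begin{equation}\label{e:H}
F_a(x)^{n-1}H_a(x)=\lambda_a\int_a^xF_a(t)^{n-1}\,\frac{dt}{t},\qquad a<x<1.
\end{equation}
The constant $\lambda_a>0$ is chosen so that $H_a(1^-)=1$, and we set $H_a(1)=1$.

To see that $H_a$ is a CDF, let $Y$ be the largest of $n-1$ independent draws from $F_a$. On $(a,1)$ we have $(t-a)\,d(F_a^{n-1})=(n-1)aF_a^{n-1}\,dt/t$, so \eqref{e:H} reads
\begin{equation}\label{e:bid}
H_a(x)=\frac{\lambda_a}{(n-1)a}\,\E[\,Y-a\mid Y\le x\,].
\end{equation}
This truncated mean is nondecreasing in $x$ and lies in $(0,x-a]$.\footnote{The function $\E[Y\mid Y\le x]$ is the familiar first-price equilibrium bid of a bidder with value $x<1$; see \citet{rs}. The seller thus draws her reserve so that the corresponding first-price bid is uniformly distributed. The proof does not rely on this interpretation.} Hence $H_a$ is a continuous CDF. Being smooth on $(a,1)$, it has a density $h_a$, which we take to be zero on $[0,a]$.

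\begin{theorem}[BCTYZ, Theorem 1]\label{t1}
Let $n\ge2$, $\mu\in(0,1)$, and $\mathcal F=\mathcal F_1(\mu)$. Then
\[
\inf_{F\in\mathcal F}\Rev(D_a,F)=\underline R^{\mathrm{DIC}}(\mathcal F)
=\overline R^{\mathrm{BIC}}(\mathcal F)=\OPT(F_a)=1-(1-a)^n.
\]
Moreover, $F_a$ is the only worst-case distribution.
\end{theorem}

We show that $D_a$ is a best response to $F_a$ (Proposition~\ref{p:upper}) and that $F_a$ is Nature's only best response to $D_a$ (Proposition~\ref{p:lower}).

\subsection{The Bayesian Upper Bound}

\begin{proposition}\label{p:upper}
$\OPT(F_a)=1-(1-a)^n$, and every SPA-RR earns this amount under $F_a$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Take $M\in\mathcal B(F_a)$. Let $Q_i(x)$, $T_i(x)$, and $U_i(x)=xQ_i(x)-T_i(x)$ be bidder $i$'s interim winning probability, payment, and payoff. Incentive compatibility gives $U_i(y)\ge U_i(x)+(y-x)Q_i(x)$ for $x,y\in[a,1]$. So $U_i$ is Lipschitz, and almost everywhere $U_i'=Q_i$ and $T_i(x)/x^2=(U_i(x)/x)'$. Her expected payment is therefore
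\begin{equation}\label{e:pay}
a\int_a^1\Bigl(\frac{U_i(x)}{x}\Bigr)'dx+a\bigl(Q_i(1)-U_i(1)\bigr)=aQ_i(1)-U_i(a).
\end{equation}
Here $aQ_i(1)$ is the probability that she has value $1$ and wins. Summing over bidders,
\[
\Rev(M,F_a)=\Pr(\text{a bidder with value $1$ wins})-\sum_iU_i(a)\le1-(1-a)^n.
\]
In an SPA-RR, a bidder with value $1$ wins whenever there is one. Also $U_i(a)=0$, because every rival bids at least $a$. So equality holds.
\end{proof}

\subsection{The Revenue Guarantee of the SPA-RR}

Measure area in the open unit square by $d\nu=nu^{n-1}\,du\,dx$, where $x$ is a value and $u$ is a quantile. Define
\[
S_F=\{(x,u)\in(0,1)^2:u>F(x)\},\qquad \rho(u)=(n-1)\frac{1-u}{u}.
\]
The set $S_F$ is the region above the graph of $F$. The function $\rho$ is strictly decreasing.

\begin{lemma}[Area representation]\label{l:area}
For every $F$, we have $\E_F[v_{(1)}]=\nu(S_F)$ and $\E_F[v_{(2)}]=\int_{S_F}\rho\,d\nu$. If $D$ is an SPA-RR whose reserve distribution $H$ has a density $h$, then
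\[
\Rev(D,F)=\int_{S_F}m\,d\nu,\qquad\text{where}\quad m(x,u)=xh(x)+\rho(u)H(x).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:area}]
The number of values above $x$ has the same binomial law as the number of $n$ independent uniform variables above $F(x)$. The largest of these variables has density $nu^{n-1}$. The second largest has density $n(n-1)u^{n-2}(1-u)=\rho(u)\,nu^{n-1}$. Hence
\[
\Pr(v_{(1)}>x)=\int_{F(x)}^1nu^{n-1}\,du,\qquad
\Pr(v_{(2)}>x)=\int_{F(x)}^1\rho(u)\,nu^{n-1}\,du.
\]
Integrating over $x$ gives the first two claims. With reserve $r$, the seller collects $r\mathbf 1\{r\le v_{(1)}\}+(v_{(2)}-r)^+$. The average over $r$ is $\int_0^{v_{(1)}}xh(x)\,dx+\int_0^{v_{(2)}}H(x)\,dx$, so
\[
\Rev(D,F)=\int_0^1\bigl[xh(x)\Pr(v_{(1)}>x)+H(x)\Pr(v_{(2)}>x)\bigr]dx=\int_{S_F}m\,d\nu.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:lower}
If $F\in\mathcal F_1(\mu)$ and $F\ne F_a$, then $\Rev(D_a,F)>\Rev(D_a,F_a)$.
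\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $m$ be the function that Lemma~\ref{l:area} assigns to $D_a$.

\medskip
\noindent\textbf{Step 1: Identify the region where $m$ is smallest.}
For $a<x<1$, differentiate \eqref{e:H} and use $xF_a'(x)=1-F_a(x)$ to get
\begin{equation}\label{e:level}
xh_a(x)+\rho(F_a(x))H_a(x)=\lambda_a.
\end{equation}
Thus $m(x,u)$ equals $\lambda_a$ at $u=F_a(x)$, and it is strictly decreasing in $u$. For $x\le a$, we have $m(x,u)=0<\lambda_a$ and $F_a(x)=0$. Therefore
\[
S_{F_a}=\{m<\lambda_a\}.
\]

\noindent\textbf{Step 2: Exchange equal areas.}
Both $S_F$ and $S_{F_a}$ have area $\mu$, so $S_F\setminus S_{F_a}$ and $S_{F_a}\setminus S_F$ have the same area. That area is positive, since distinct right-continuous CDFs differ on an interval. We have $m\ge\lambda_a$ on the first set and $m<\lambda_a$ on the second (Figure~\ref{f:area}). Hence $\int_{S_F}m\,d\nu>\int_{S_{F_a}}m\,d\nu$.
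\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=5]
\fill[black!12] (0,0) -- (0.19,0) -- plot[domain=0.19:0.255] (\x,{1-0.19/\x}) -- cycle;
\fill[black!12] plot[domain=0.745:1] (\x,{1-0.19/\x}) -- (1,1) -- cycle;
\fill[black!45] plot[domain=0.255:0.745] (\x,{1-0.19/\x}) -- cycle;
\draw (0,0) rectangle (1,1);
\draw[very thick] (0,0) -- (0.19,0) -- plot[domain=0.19:1,samples=60] (\x,{1-0.19/\x});
\draw[dashed] (0,0) -- (1,1);
\node at (0.27,0.8) {$m<\lambda_a$};
\node at (0.7,0.25) {$m\ge\lambda_a$};
\node[right] at (1,0.81) {$F_a$};
\node[right] at (1,1) {$F$};
\node[below] at (0.19,0) {$a$};
\node[below] at (0.65,0) {value $x$};
\node[left] at (0,0.5) {quantile $u$};
\end{tikzpicture}
\caption{The case $n=2$, $\mu=2/3$, with $F$ uniform. Replacing $F_a$ by $F$ removes the light regions and adds the dark one, which has the same $\nu$-area.}
\label{f:area}
\end{figure}

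\begin{proof}[Proof of Theorem~\ref{t1}]
Take $D=D_a$ and $F^*=F_a$ in \eqref{e:chain}. By the two propositions, both outer terms equal $\Rev(D_a,F_a)=1-(1-a)^n$. Any other feasible $F$ has $\OPT(F)\ge\Rev(D_a,F)>1-(1-a)^n$, so it is not worst-case.
\end{proof}

\noindent\textit{Relation to the CDF-based proof.}
Integrating out $u$ in Lemma~\ref{l:area} returns the revenue formula of BCTYZ. Equation \eqref{e:level} is their differential equation, and the derivative of their pointwise Lagrangian is $nu^{n-1}(\lambda_a-m)$. The nonlinearity in their problem comes entirely from that integration. With $u$ kept as a coordinate, the objective and the constraint are both linear in the indicator of $S_F$. There is then no polynomial to minimize, and global optimality rests only on the fact that $\rho$ decreases.

\section{Joint Information with Low Competition}\label{s:joint}

Suppose the seller also knows $\eta=\E_F[v_{(2)}]$. Write $a_\mu$ for the parameter fixed in Section~\ref{s:main}, and let $c_\mu=(1-\mu)^{1/n}$. Let $\bar\eta(\mu)$ be the expected second-highest value under $F_{a_\mu}$. Let $\underline\eta(\mu)$ be the same expectation under the distribution with mass $c_\mu$ at $0$ and mass $1-c_\mu$ at $1$.

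For $a,c\in(0,1)$, put $k=(1-c)a$. Let $F_{a,c}$ have mass $c$ at $0$, density $k/x^2$ on $(a,1)$, and mass $k$ at $1$. Thus $F_{a,c}(x)=\max\{c,1-k/x\}$ on $(0,1)$. Let $D_{a,c}$ be the SPA-RR whose reserve distribution $H$ vanishes on $[0,a]$ and satisfies
\begin{equation}\label{e:Hc}
F_{a,c}(x)^{n-1}H(x)=\lambda\int_a^xF_{a,c}(t)^{n-1}\,\frac{t-a}{t-k}\,\frac{dt}{t},\qquad a<x<1,
\end{equation}
with $\lambda>0$ chosen so that $H(1^-)=H(1)=1$. If $Y$ is the largest of $n-1$ independent draws from $F_{a,c}$, then \eqref{e:Hc} reads
\[
H(x)=\frac{\lambda}{(n-1)k}\,\E[\,(Y-a)^+\mid Y\le x\,].
\]
As with \eqref{e:bid}, it follows that $H$ is a CDF with a density $h$, taken to be zero on $[0,a]$.

\begin{theorem}[BCTYZ, Theorem 3(ii)]\label{t2}
Let $n\ge2$, $\mu\in(0,1)$, and $\underline\eta(\mu)<\eta<\bar\eta(\mu)$. Exactly one pair $(a,c)\in(0,1)^2$ has $F_{a,c}\in\mathcal F_{1,2}(\mu,\eta)$. Robust DIC--BIC equivalence holds on $\mathcal F_{1,2}(\mu,\eta)$ with common value $1-(1-k)^n$. The auction $D_{a,c}$ is robustly optimal, and $F_{a,c}$ is the only worst-case distribution.
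\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t2}]
A feasible pair exists by the intermediate value theorem (Appendix~\ref{app}). Fix one.

For the upper bound, the calculation in \eqref{e:pay} shows that bidder $i$'s expected payment in any $M\in\mathcal B(F_{a,c})$ is
\[
kQ_i(1)-(1-c)U_i(a)-cU_i(0).
\]
Revenue is therefore at most $1-(1-k)^n$. The auction $D_{a,c}$ attains this bound, since its reserve lies in $[a,1]$.

For the lower bound, let $m$ be the function that Lemma~\ref{l:area} assigns to $D_{a,c}$. Put $\theta=\lambda/\rho(c)>0$ and $\tilde m=m+\theta\rho$. For every feasible $F$,
\[
\int_{S_F}\tilde m\,d\nu=\Rev(D_{a,c},F)+\theta\eta.
\]
For $x\le a$, we have $\tilde m(x,F_{a,c}(x))=\theta\rho(c)=\lambda$. For $a<x<1$, differentiating \eqref{e:Hc} and using $\rho(F_{a,c}(x))/\rho(c)=(a-k)/(x-k)$ gives
\[
\tilde m(x,F_{a,c}(x))=\lambda\,\frac{x-a}{x-k}+\lambda\,\frac{a-k}{x-k}=\lambda.
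\]
Since $\tilde m$ is strictly decreasing in $u$, we obtain $S_{F_{a,c}}=\{\tilde m<\lambda\}$. Exchanging equal areas as in Proposition~\ref{p:lower} shows that $F_{a,c}$ is the only feasible minimizer of $\Rev(D_{a,c},\cdot)$.

The outer terms of \eqref{e:chain} therefore agree. As in Theorem~\ref{t1}, $F_{a,c}$ is the only worst-case distribution. This holds for every feasible pair, and distinct pairs give distinct distributions, so the pair is unique.
\end{proof}

\noindent\textit{The standard second-price auction.}
For completeness, we recall the short argument of BCTYZ for the cases in which no reserve is needed. By Proposition~\ref{p:upper}, the auction without a reserve is Bayesian optimal under every $F_t$, $t\in(0,1)$. It remains so when all values are multiplied by a constant $b\in(0,1]$. When $\eta$ is known, this auction earns $\eta$ under every feasible distribution, so by \eqref{e:chain} it is robustly optimal whenever some rescaled $F_t$ is feasible. If only $\eta\in(0,1)$ is known, take $b=1$ and $1-(1-t)^n=\eta$. If $\mu$ is also known and $\bar\eta(\mu)\le\eta<\mu$, take $b=\mu/\E_{F_t}[v_{(1)}]$ and let $t$ run over $[a_\mu,1)$. The expected second-highest value then moves continuously from $\bar\eta(\mu)$ to the limit $\mu$, so it equals $\eta$ for some $t$.

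\appendix
\section{Existence of the Parameters in Theorem~\ref{t2}}\label{app}

For $c\in[0,c_\mu]$ and $k\in[0,1-c]$, consider the distribution whose CDF is $\max\{c,1-k/x\}$ on $(0,1)$. By bounded convergence, its expected highest and second-highest values are continuous in $(c,k)$. The former increases strictly in $k$, from $0$ to $1-c^n\ge\mu$. It therefore equals $\mu$ at a unique $k(c)\in(0,1-c]$, and $k(c)<1-c$ when $c<c_\mu$. The function $k(\cdot)$ is bounded and has a closed graph, so it is continuous.

At $c=0$ the resulting distribution is $F_{a_\mu}$. At $c=c_\mu$ it has mass $c_\mu$ at $0$ and the rest at $1$. Its expected second-highest value thus moves continuously from $\bar\eta(\mu)$ to $\underline\eta(\mu)$, and equals $\eta$ at some $c\in(0,c_\mu)$. Setting $a=k(c)/(1-c)\in(0,1)$ gives a feasible pair.\qed

\end{document}
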